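# Optimal Rectangles for Multivariate Conformal Prediction with Linear-Time Transductive Standardization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous prediction intervals for $d$ outputs whose residuals are standardized and calibrated on the same $n$ observations. Fan and Sesia (2025) obtain coverage at least $1-\alpha$ by enclosing a full conformal set in a rectangle, at a cost between $O(d^2n\log n)$ and $O(d^2n^2)$. We find the smallest enclosing rectangle in closed form. It lies inside theirs on every sample and costs $O(dn)$. Its excess coverage is $O(1/n)$ under mild conditions, and $O(\log^2(2d)/n)$ for Gaussian errors with arbitrary correlations. The formula also applies to quantile scaling and to the median absolute deviation. We then prove that, in general, no rectangle inside theirs can have exact coverage. Finally, we construct an exact rectangle that, under regularity conditions, is within $O_P(\log^2 n/n)$ of the smallest enclosure.

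## 1 Introduction

### 1.1 Motivation and Preview of Contributions

A joint forecast of several quantities is easiest to use when it comes with one interval per quantity and a guarantee that all intervals hold at once. Errors in different outputs can have very different scales, so they should be standardized before they are compared. When data are scarce, one would like to learn the scales without setting observations aside.

Transductively standardized conformal prediction (TSCP), due to Fan and Sesia (2025), does this by including the unknown test residual in the sample means and standard deviations. The resulting full conformal set is not a rectangle, so TSCP bounds it cell by cell and reports an enclosure. Their main theorem states that this enclosure has coverage at least $1-\alpha$. It does not say whether the enclosure is the smallest possible, or how conservative it is. The authors also leave robust standardization as an open problem.

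We strengthen this theorem in three steps. First, we identify the smallest enclosure for a general class of standardizations (Theorem 3). Second, we bound its coverage from above (Theorem 4), and we show that TSCP can be wider by an arbitrarily large factor, even asymptotically (Proposition 5). Third, we ask whether the remaining excess coverage can be removed. This is impossible in general for rectangles inside TSCP (Theorem 6), but it becomes possible if the faces may move in either direction by about $\log^2n/n$ (Theorem 7).

### 1.2 Related Works

The closest work is Fan and Sesia (2025). We borrow their link functions and their idea of maximizing a calibration score over the test residual. Statements about TSCP refer to the December 2025 version. A later revision allows signed residuals and drops the moment conditions; our minimality result applies to every enclosure of the same full conformal set.

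Rousseau and Messoudi (2026) scale by a marginal quantile instead. They describe the full conformal set through $3^d$ cells and sandwich it between two rectangles. We compute the smallest enclosure for their score in $O(dn)$ time, and we use a similar sandwich to bound coverage. We know of no earlier coverage upper bound for either enclosure.

Valid rectangles can also be obtained by an extra data split (Sampson and Chan, 2024), scenario optimization (Lützow et al., 2026), or rank aggregation (Wei et al., 2026). Exact coverage by rectangles goes back to the statistically equivalent blocks of Wald (1943), Tukey (1947) and Fraser (1953). These constructions do not track the rectangle standardized on the full sample. The exactness in Theorem 7 is an instance of the block argument; its new content is the accuracy of the tracking. Its algorithm draws on the selection method of Floyd and Rivest (1975), the weights of Horvitz and Thompson (1952), and the gradual disclosure of data in Lei and Fithian (2018) and Milgrom and Segal (2020).

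### 1.3 Outline

Section 2 sets up the problem and recalls TSCP. Section 3 develops the methods and their guarantees. Section 4 discusses limitations. The appendices contain the cost analysis and the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

Let $n\ge4$, $N=n+1$, $k=\lceil(1-\alpha)N\rceil$ and $r=N-k$. We assume $r\geq1$, since otherwise the full conformal set is the whole space. For $n$ numbers $v^i$, let $\hat Q(v^i)$ be the $k$-th smallest, which is also the $r$-th largest. Vector operations and inequalities are coordinate-wise, $\|\cdot\|$ is the maximum norm, and $\mathrm{clip}(x;a,b)=\min\{b,\max\{a,x\}\}$. A supremum over the empty set is $-\infty$.

### 2.2 Setup and Data Assumptions

A pre-trained model turns each observation into a residual vector $E^i=E(X^i,Y^i)\in[0,\infty)^d$, for instance $E^i_j=|Y^i_j-\hat f_j(X^i)|$. A *rule* maps $E^1,\dots,E^n$, and possibly independent random numbers, to a threshold vector $W$. It reports the set $\{y:E(X^{n+1},y)\le W\}$, whose coverage is $\mathbb P[E^{n+1}\le W]$. We work in residual space and assume the following throughout.

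**Assumption 1.** The vectors $E^1,\dots,E^{n+1}$ are exchangeable. In each coordinate, their entries are almost surely positive and distinct.

Results on tightness need more.

**Assumption 2.** The residual vectors are i.i.d. with bounded marginal densities.

Under Assumption 2, $F(w)=\mathbb P[E^1\le w]$ is Lipschitz in the maximum norm, with some constant $L_F$. We say that *the density is positive* if $E^1$ has a joint density bounded away from zero on compact subsets of $(0,\infty)^d$.

### 2.3 The Population Oracle and Its Plug-In Approximation

If the coordinate means $\mu^*$ and standard deviations $\sigma^*$ exist, the population target is $W^{\rm pop}=\mu^*+q^*\sigma^*$, where $F(W^{\rm pop})=1-\alpha$. Let $\hat\mu,\hat\sigma$ be the calibration means and standard deviations, with divisor $n$. The plug-in rectangle is

$$W^{\rm pi}=\hat\mu+q\hat\sigma,\qquad q=\hat Q\Big(\max_j\,(E^i_j-\hat\mu_j)/\hat\sigma_j\Big).\tag{1}$$

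It has no finite-sample guarantee.

### 2.4 Transductive Standardization

For a candidate test residual $z\ge0$ in coordinate $j$, let $\mu_j(z)$ and $\sigma_j(z)>0$ be symmetric statistics of $(E^1_j,\dots,E^n_j,z)$. Define

$$g_j(t,z)=\frac{t-\mu_j(z)}{\sigma_j(z)},\qquad h_j(z)=g_j(z,z),\qquad \omega_j(c)=\sup\{z\ge0:h_j(z)\le c\}.$$

We call the standardization *admissible* if $\mu_j,\sigma_j$ are continuous and $h_j$ is nondecreasing. We consider three examples.

- **(M) Moments.** These are the mean and standard deviation used by TSCP: $\mu_j(z)=\hat\mu_j+(z-\hat\mu_j)/N$ and $\sigma_j^2(z)=\hat\sigma_j^2+(z-\hat\mu_j)^2/N$.
- **(Q) Quantiles.** Here $\mu_j=0$ and $\sigma_j(z)$ is the $\nu$-th smallest of the $N$ values, with $2\le\nu\le n$, as in Rousseau and Messoudi (2026).
- **(R) Robust.** These are the median and the median absolute deviation. Each median is the $\nu$-th smallest of $N$ numbers, with $\nu=\lceil N/2\rceil$.

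For $z\in[0,\infty)^d$, put $H(z)=\max_jh_j(z_j)$ and $Q(z)=\hat Q(\max_jg_j(E^i_j,z_j))$. The full conformal set is

$$\Gamma=\{z\in[0,\infty)^d:H(z)\le Q(z)\}.$$

The $N$ scores at $z=E^{n+1}$ are exchangeable, so the usual rank argument (Vovk et al., 2005) gives

$$\mathbb P[H(E^{n+1})<Q(E^{n+1})]\le k/N\le\mathbb P[E^{n+1}\in\Gamma].\tag{2}$$

### 2.5 The TSCP Rectangle

TSCP uses (M). It first computes the global worst-case bounds

$$Q^{\rm gwc}=\hat Q\Big(\max_j\sup_{z\ge0}g_j(E^i_j,z)\Big),\qquad W^{\rm gwc}_j=\omega_j(Q^{\rm gwc}).$$

If $[W^{\rm gwc}_j,\hat\mu_j]$ contains a calibration residual $E^i_j$ for some $j$, it falls back to $W^{\rm tscp}=W^{\rm gwc}$.

Otherwise it cuts $\prod_j[0,W^{\rm gwc}_j)$ at the calibration residuals into cells $R=\prod_j[a_j,b_j)$. For each cell it computes a number $Q^R$ with $Q^R\ge Q(z)$ on $R$. Then $W^{\rm tscp}_j$ is the largest value of $\min\{b_j,\omega_j(Q^R)\}$ among the cells where this value exceeds $a_j$. In both cases $W^{\rm tscp}\le W^{\rm gwc}$.

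## 3 Methodology

### 3.1 The Smallest Enclosing Rectangle

To locate the $j$-th face, we must choose the other $d-1$ coordinates of $z$ so that as many calibration scores as possible reach the test score. This search separates across coordinates. The calibration points reaching a given score in one coordinate form nested sets as the candidate varies, so one candidate is best for all of them. This suggests defining

$$G_l(t)=\max_{0\le z\le t}g_l(t,z),\qquad V^i_j=\max\Big\{E^i_j,\ \omega_j\big(\max_{l\ne j}G_l(E^i_l)\big)\Big\},\qquad W^{\rm opt}_j=\hat Q(V^i_j).\tag{3}$$

**Proposition 1.** For every admissible standardization and every $j$, we have $W^{\rm opt}_j=\sup\{z_j:z\in\Gamma\}$.

*Proof.* A point $z$ belongs to $\Gamma$ exactly when at least $r$ indices $i$ satisfy

$$g_l(E^i_l,z_l)\ge H(z)\quad\text{for some }l.\tag{4}$$

Suppose (4) holds. Since $H(z)\ge g_l(z_l,z_l)$, we have $z_l\le E^i_l$. If $l=j$, this gives $z_j\le V^i_j$. If $l\ne j$, it gives $h_j(z_j)\le H(z)\le G_l(E^i_l)$, and again $z_j\le V^i_j$. Hence $z\le W^{\rm opt}$ on $\Gamma$.

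Conversely, fix $0\le v<W^{\rm opt}_j$. Put $c=h_j(v)$ and $c_0=\max_lh_l(0)$. We construct $z\in\Gamma$ with

$$z_j=v,\qquad H(z)=\max\{c,c_0\}.\tag{5}$$

If $c<c_0$, set the other coordinates to zero. Then $H(z)=h_l(0)$ for some $l\ne j$, and (4) holds for every $i$.

Now let $c\ge c_0$. For $l\ne j$, let $t_l$ be the smallest calibration residual in coordinate $l$ with $G_l(t_l)\ge c$. If there is none, set $z_l=0$. Otherwise choose $z'\le t_l$ attaining $G_l(t_l)$.

- If $h_l(z')\le c$, set $z_l=z'$.
- If $h_l(z')>c$, use continuity to choose $z_l\in[0,z']$ with $h_l(z_l)=c$. Then $g_l(t_l,z_l)\ge h_l(z_l)=c$.

In both cases $h_l(z_l)\le c\le g_l(t_l,z_l)$, so $H(z)=c$.

At least $r$ indices have $V^i_j>v$. If such an index has $E^i_j>v$, then (4) holds with $l=j$. Otherwise $\omega_j(G_l(E^i_l))>v$ for some $l\ne j$, and monotonicity of $h_j$ gives $G_l(E^i_l)\ge c$. Thus $E^i_l\ge t_l$, and (4) holds. Hence $z\in\Gamma$. ∎

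### 3.2 Explicit Forms and a Fast Algorithm

We now evaluate (3), omitting the coordinate index. Let $E_{(i)}$ be the calibration order statistics, $A=E_{(\nu-1)}$ and $B=E_{(\nu)}$.

**Lemma 2.** The three standardizations are admissible, and the following hold.

(M) With $x=(t-\hat\mu)/\hat\sigma$ and $u=(z-\hat\mu)/\hat\sigma$,

$$g=\frac{x-u/N}{\sqrt{1+u^2/N}},\qquad h=\frac{nu}{\sqrt{N(N+u^2)}},\qquad \omega(c)=\hat\mu+\frac{N c\,\hat\sigma}{\sqrt{n^2-Nc^2}}.\tag{6}$$

The last formula holds for $h(0)\le c<n/\sqrt N$; below this range $\omega=-\infty$, and above it $\omega=+\infty$. The maximum $G(t)$ is attained at $u=\max\{-\hat\mu/\hat\sigma,-1/x\}$ if $x>0$, and at $z=0$ otherwise.

(Q) We have $G(t)=t/A$. Moreover, $\omega(c)=cA$ for $0\le c<1$ and $\omega(c)=cB$ for $c\ge1$.

(R) The function $h$ is piecewise linear with at most seven pieces. For $t\le A$, we have $G(t)=g(t,0)$. For $t\ge B$, $G$ is the maximum of at most $3n$ affine functions, listed in the proof.

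**Algorithm 1: Smallest enclosing rectangle**

1. Compute all $G_l(E^i_l)$ by Lemma 2.
2. For each $i$, record the two largest of these $d$ values and their coordinates.
3. For each $j$, compute $V^1_j,\dots,V^n_j$ and return $W^{\rm opt}_j=\hat Q(V^i_j)$.

**Theorem 3.** Under Assumption 1, for every admissible standardization, $W^{\rm opt}$ defines the smallest rectangle containing $\Gamma$, and

$$\mathbb P[E^{n+1}\le W^{\rm opt}]\ge1-\alpha.$$

For (M), $W^{\rm pi}\le W^{\rm opt}\le W^{\rm tscp}$ almost surely. Algorithm 1 has worst-case cost $O(dn)$ for (M) and (Q), and $O(dn\log n)$ for (R).

*Proof.* Minimality and coverage follow from Proposition 1 and (2). Appendix A gives the costs.

Consider (M). In standardized units, $h$ is the same strictly increasing function in every coordinate. Since $G_l(t)\ge h_l(t)$, we have $V^i_j\ge\hat\mu_j+\hat\sigma_j\max_l(E^i_l-\hat\mu_l)/\hat\sigma_l$. Thus $W^{\rm opt}\ge W^{\rm pi}$.

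Since $Q(z)\le Q^{\rm gwc}$ for all $z$, Proposition 1 gives $W^{\rm opt}\le W^{\rm gwc}$. This settles the fallback case. Otherwise take $0<v<W^{\rm opt}_j$ different from all $E^i_j$, and let $z\in\Gamma$ satisfy (5). Strict monotonicity gives $c<Q^{\rm gwc}$, and positivity of the residuals gives $c_0<Q^{\rm gwc}$. So $z_l<W^{\rm gwc}_l$ for all $l$, and $z$ lies in a cell $R$ with $a_j<v<b_j$. There $h_j(v)\le Q(z)\le Q^R$, so $W^{\rm tscp}_j\ge v$. Let $v\uparrow W^{\rm opt}_j$. ∎

For (Q), minimality likewise places our rectangle inside the outer rectangle of Rousseau and Messoudi (2026, Proposition 10), which contains $\Gamma$. For $d=1$, (3) is ordinary split conformal prediction.

### 3.3 Upper Bounds on Coverage

Passing from $\Gamma$ to a rectangle adds probability. The next result bounds the total excess.

**Theorem 4.** Under Assumption 2, let $\varepsilon_n=\mathbb P[E^{n+1}\le W^{\rm opt}]-(1-\alpha)\ge0$.

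(a) For (M) with finite variances, $\varepsilon_n=O(1/n)$.

(b) For (M), suppose $E^1=(|\xi_1|,\dots,|\xi_d|)$, where $\xi$ is centered Gaussian with positive variances. Then $\varepsilon_n\le C_\alpha\log^2(2d)/n$, where $C_\alpha$ depends only on $\alpha$.

(c) If the density is positive, then $\varepsilon_n=O(\log n/n)$ for (R), and for (Q) with $\nu=\lceil\beta N\rceil$ and fixed $\beta\in(0,1)$.

Part (b) gives asymptotically nominal coverage whenever $\log d=o(\sqrt n)$. Part (a) fails for TSCP, as the following comparison shows.

**Proposition 5.** Consider (M) under Assumption 2, with finite variances and positive density. Then $\|W^{\rm opt}-W^{\rm pi}\|=O_P(1/n)$ and $W^{\rm opt}\to W^{\rm pop}$ in probability. If $q^*>0$, then also $\|W^{\rm tscp}-W^{\rm pi}\|=O_P(1/n)$. If $q^*<0$, then $W^{\rm tscp}\to\mu^*$ in probability, and the coverage of TSCP tends to $F(\mu^*)>1-\alpha$.

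For example, take $E_j=e^{\lambda\xi_j}$ with independent standard normal $\xi_j$. Let $\Phi$ be the normal distribution function and let $\Phi(z_\alpha)^d=1-\alpha$. For $\lambda>\max\{0,2z_\alpha\}$, the coverage of TSCP tends to $\Phi(\lambda/2)^d$, and $W^{\rm tscp}_j/W^{\rm opt}_j\to e^{\lambda^2/2-\lambda z_\alpha}$. This ratio is unbounded in $\lambda$.

### 3.4 A Limit to Further Shrinkage

One might hope to remove the regularity conditions in Theorem 4 by shrinking the rectangle further, without insisting that it contain $\Gamma$. This cannot work in general.

**Theorem 6.** Let $d\ge3$, $\alpha\le1/4$, and let $\alpha N\ge2$ be an integer. Consider a possibly randomized rule with $W\le W^{\rm tscp}$ for almost every calibration sample.

(a) If its coverage is at least $1-\alpha$ under every exchangeable law with a bounded, compactly supported density, then its coverage equals one under some such law.

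(b) Its coverage cannot equal $1-\alpha$ under every i.i.d. law with a bounded, compactly supported density.

The obstruction resembles Condorcet's voting cycle. Three groups of observations are extreme in three different coordinates, and each group affects the standardization of the next.

### 3.5 Exact Coverage by Recursive Splitting

We now give up containment in exchange for exactness. We maintain an inner and an outer rectangle, and call the calibration points between them *active*. Their values are hidden from the standardization, apart from $s$ *probes* that stand in for them. Each stage discards at least half of the active points, so the standardization improves as the gap narrows.

**Algorithm 2: Recursively split standardization**

Fix $3\le s<n$ and $\gamma=\min\{\alpha,1-\alpha\}/2$. Start with $L_0=-\infty$, $U_0=+\infty$, $I_0=\{1,\dots,n\}$ and $p_0=1-\alpha$. For $t=0,1,\dots$:

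1. Put $m_t=|I_t|$ and $M_t=m_t-s+1$. The probes $J_t$ are the $s$ smallest indices in $I_t$.
2. Give weight $1/n$ to each calibration point outside $I_t$ and weight $m_t/(ns)$ to each probe. Let $\mu^t,\sigma^t$ be the means and standard deviations of this distribution.
3. Define
$$S_t(z)=\max_{j:\,z_j>L_{t,j}}\frac{z_j-\mu^t_j}{\sigma^t_j},\qquad w_t(c)=\mathrm{clip}(\mu^t+c\sigma^t;L_t,U_t).$$
4. If $\gamma M_t\ge2s$, put $a_t=\lfloor(p_t-\gamma)M_t\rfloor$ and $b_t=\lceil(p_t+\gamma)M_t\rceil$. Otherwise the stage is *final*; put $a_t=\lfloor p_tM_t\rfloor$ and $b_t=a_t+1$.
5. Let $c^-_{t+1},c^+_{t+1}$ be the scores of ranks $a_t,b_t$ in $\{S_t(E^i):i\in I_t\setminus J_t\}$. Ranks $0$ and $M_t$ mean $-\infty$ and $+\infty$. Let $I_{t+1}$ index the scores strictly between them, and set
$$L_{t+1}=w_t(c^-_{t+1}),\qquad U_{t+1}=w_t(c^+_{t+1}),\qquad p_{t+1}=\frac{p_tM_t-a_t}{b_t-a_t}.$$
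6. After the final stage, return $W^{\rm ex}=U_{t+1}$ with probability $p_{t+1}$, and $W^{\rm ex}=L_{t+1}$ otherwise.

**Theorem 7.** Algorithm 2 costs $O(dn)$ and has the following properties.

(a) Suppose that, in addition to Assumption 1, each $E^i_j$ has no point masses conditionally on the other $n$ residual vectors. Then, for all $n$ and $d$,

$$\mathbb P[E^{n+1}\le W^{\rm ex}]=1-\alpha.$$

(b) Under the assumptions of Proposition 5, with $s=\max\{3,\lceil\log n\rceil\}$,

$$\|W^{\rm ex}-W^{\rm opt}\|=O_P(\log^2n/n).$$

The condition in (a) holds for i.i.d. residuals with continuous marginals, and for exchangeable residuals with a joint density.

## 4 Discussion and Future Work

Formula (3) can replace TSCP with no loss of validity, no increase in width, and linear cost. Its optimality is among enclosures of $\Gamma$; we do not claim minimum volume among all valid rectangles. In the common regime $q^*>0$, the gain in width is $O_P(1/n)$, so the main benefits there are speed, a two-sided guarantee, and access to robust scales.

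We have not run experiments. The accuracy bound for Algorithm 2 is asymptotic with $d$ fixed, and in small samples that algorithm reduces to a single data split. It remains open whether its logarithmic factors can be removed, and whether Theorem 6 has an analogue for $d=2$.

## References

- M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.* 7, 1973.
- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- Y. Fan and M. Sesia. Interpretable multivariate conformal prediction with fast transductive standardization. arXiv:2512.15383, 2025.
- R. Floyd and R. Rivest. Expected time bounds for selection. *Commun. ACM* 18, 1975.
- D. Fraser. Nonparametric tolerance regions. *Ann. Math. Statist.* 24, 1953.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 1952.
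- L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80, 2018.
- L. Lützow, S. Garatti, M. Campi, L. Lindemann and M. Althoff. Multi-variable conformal prediction. arXiv:2605.12341, 2026.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *J. Polit. Econ.* 128, 2020.
- S. Rousseau and S. Messoudi. Scaling-score conformal prediction for multi-target regression. arXiv:2609.17091, 2026.
- M. Sampson and K.-S. Chan. Conformal multi-target hyperrectangles. *Stat. Anal. Data Min.* 17, 2024.
- J. Tukey. Non-parametric estimation II. *Ann. Math. Statist.* 18, 1947.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
- A. Wald. An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.* 14, 1943.
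- L. Wei, Y. Ding, W. Dai and X. Zhu. Hierarchical rank aggregation: a unified framework for conformal prediction. arXiv:2612.14238, 2026.

## Appendix A. Additional Algorithmic Details

We count comparisons, arithmetic operations and square roots. An order statistic can be found in worst-case linear time (Blum et al., 1973).

**Cost of Algorithm 1.** For (M) and (Q), each evaluation of $G$ or $\omega$ takes constant time after $O(n)$ work per coordinate. For (R), sorting the residuals, building the upper envelope of $3n$ lines, and evaluating it $n$ times cost $O(n\log n)$ per coordinate. No calibration residual lies in $(A,B)$, so Lemma 2 covers all required values. Step 2 makes each maximum over $l\ne j$ available in constant time. Steps 2 and 3 therefore cost $O(dn)$.

**Cost of Algorithm 2.** In the absence of ties, $m_t,a_t,b_t,p_t$ are deterministic. At a non-final stage, both $p_tM_t-a_t$ and $b_t-p_tM_t$ lie in $[\gamma M_t,\gamma M_t+1)$. Since $m_{t+1}=b_t-a_t-1$, $\gamma\le1/4$ and $\gamma M_t\ge 2s$, it follows that

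$$p_{t+1}\in[1/3,2/3],\qquad M_{t+1}\ge3s,\qquad\gamma m_t\le m_{t+1}\le m_t/2.\tag{7}$$

Thus $0\le a_t<b_t\le M_t$ at every stage, and the number of stages is $T\le1+\log_2n$. With running sums for the inactive points, stage $t$ costs $O(dm_t)$. The total is $O(dn)$.

## Appendix B. Mathematical Proofs

Constants $C,c>0$ may change between occurrences. We use the DKW inequality (Massart, 1990): the empirical distribution function of $m$ i.i.d. real variables has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

We also use a *gap bound*. If a density is bounded below on a compact interval, then with probability $1-O(1/n)$ every subinterval of length $C\log n/n$ contains one of $n$ independent draws. This follows from a union bound over a grid of half that mesh.

### B.1 Auxiliary Lemmas

**Lemma S1.** Take an admissible standardization. Let $\hat\mu$ and $\hat\sigma>0$ be any functions of the calibration sample, define $q$ and $W^{\rm pi}$ by (1), and put

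$$\delta=\max_j\sup\Big\{\Big|g_j(t,z)-\frac{t-\hat\mu_j}{\hat\sigma_j}\Big|:\ 0\le t,z\le W^{\rm pi}_j+\hat\sigma_j\Big\}.$$

If $\delta<1/2$, then $W^{\rm opt}\le W^{\rm pi}+2\delta\hat\sigma$. Under Assumption 2, every calibration event $\mathcal G\subseteq\{\delta<1/2\}$ satisfies

$$\varepsilon_n\le1/N+\mathbb P[\mathcal G^c]+4L_F\,\mathbb E\big[\delta\|\hat\sigma\|\mathbf 1_{\mathcal G}\big].\tag{8}$$

*Proof.* At least $k$ calibration points satisfy $E^i\le W^{\rm pi}$. For these, $G_l(E^i_l)\le q+\delta$ for all $l$. Also $h_j>q+\delta$ on $(W^{\rm pi}_j+2\delta\hat\sigma_j,\,W^{\rm pi}_j+\hat\sigma_j]$, and beyond this interval by monotonicity. So these points have $V^i_j\le W^{\rm pi}_j+2\delta\hat\sigma_j$, which proves the first claim.

Now let $z\ge0$ be strictly below $W^{\rm pi}-2\delta\hat\sigma$ in every coordinate. Then $H(z)<q-\delta$. At least $r$ calibration points have some $E^i_l\ge W^{\rm pi}_l$, so their scores are at least $g_l(W^{\rm pi}_l,z_l)\ge q-\delta$. Hence $H(z)<Q(z)$.

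On $\mathcal G$, the conditional probability that $E^{n+1}\le W^{\rm opt}$ while $H(E^{n+1})\ge Q(E^{n+1})$ is therefore at most

$$F(W^{\rm pi}+2\delta\hat\sigma)-F(W^{\rm pi}-2\delta\hat\sigma)\le4L_F\delta\|\hat\sigma\|.$$

Combine this with (2). ∎

For (M), formula (6) gives $|g-x|\le|u|/N+|x|u^2/(2N)$. With the sample moments as $\hat\mu,\hat\sigma$, we obtain

$$\delta\le2K^3/N,\qquad K=\max\{1,\ q+1,\ \|\hat\mu/\hat\sigma\|\}.\tag{9}$$

**Lemma S2.** For (M), define the nondecreasing functions

$$\kappa_j(y)=\frac{\big(\sum_{i\le n}(y-E^i_j)\big)_+^2}{\sum_{i\le n}(y-E^i_j)^2},\qquad\kappa(z)=\max_j\kappa_j(z_j).$$

If $0\le z\le W^{\rm gwc}$, then $\kappa(z)\le1+\hat Q(\kappa(E^i))$. Equivalently, every positive standardized coordinate $u$ of $z$ satisfies

$$u^2(n-1-q_+^2)\le Nq_+^2+1.\tag{10}$$

*Proof.* By (6) and Cauchy–Schwarz, $g\le(x_+^2+1/N)^{1/2}$. Thus $h_j(z_j)\le Q^{\rm gwc}\le(q_+^2+1/N)^{1/2}$, and squaring gives (10). In standardized units, $\kappa_j$ is the function $x\mapsto nx_+^2/(1+x_+^2)$. Clearing denominators shows that (10) is equivalent to $nu^2/(1+u^2)\le1+nq_+^2/(1+q_+^2)$. ∎

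### B.2 Proofs of Main Results

**Proof of Lemma 2.** For (M), substitution and inversion give (6), and $h$ is strictly increasing. Moreover,

$$\frac{\partial g}{\partial u}=-\frac{1+xu}{N(1+u^2/N)^{3/2}}.\tag{11}$$

If $x>0$, then $g$ increases up to $u=-1/x<x$ and decreases afterwards. If $x\le0$, it decreases on $u\le x$. This identifies the maximizer.

For (Q), all claims follow from $\sigma(z)=\mathrm{clip}(z;A,B)$.

For (R), let $D_a(m)$ be the $a$-th smallest of the calibration deviations $|E^i-m|$. Then

$$\mu(z)=\mathrm{clip}(z;A,B),\qquad\sigma(z)=\mathrm{clip}\big(|z-\mu(z)|;\,D_{\nu-1}(\mu(z)),\,D_\nu(\mu(z))\big).\tag{12}$$

These are continuous, and $\sigma>0$ because $\nu\ge3$ and the residuals are distinct. On $[A,B]$ we have $h=0$. On either side, $\mu$ is constant and $h$ is nondecreasing with at most three linear pieces.

For $z\le t\le A$, the numerator $t-A$ is nonpositive, and $\sigma(z)$ is largest at $z=0$. For $t\ge B$, the numerator is nonnegative, and replacing $z$ by $\mathrm{clip}(z;A,B)$ preserves $\mu$ without increasing $\sigma$. Therefore

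$$G(t)=\max_{m\in[A,B]}\frac{t-m}{D_{\nu-1}(m)}=\max_{1\le i\le n-\nu+2}\ \max_{m\in[A,B]}\frac{t-m}{\max\{m-E_{(i)},\,E_{(i+\nu-2)}-m\}}.$$

The last ratio is monotone in $m$ on each side of $\bar m_i=(E_{(i)}+E_{(i+\nu-2)})/2$. It suffices to take $m\in\{A,B,\mathrm{clip}(\bar m_i;A,B)\}$, and each choice is affine in $t$. ∎

**Proof of Theorem 4.** We apply (8), and may assume that $n$ is large.

(a) Let $\mathcal G=\{\hat\mu\le2\mu^*,\ \hat\sigma\ge\sigma^*/2\}$. The first condition fails with probability $O(1/n)$ by Chebyshev's inequality. For the second, truncate the residuals at a constant that retains at least half of each population variance. Truncation cannot increase a sample variance, so Hoeffding's inequality makes the failure probability exponentially small.

The squared standardized residuals sum to $nd$, so $rq_+^2\le nd$. Thus $K$ is bounded on $\mathcal G$, and $\delta=O(1/n)$ by (9). Finally, $\mathbb E\|\hat\sigma\|\le\sum_j\sigma^*_j$.

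(b) The rule is scale equivariant, so take unit variances. We may assume $\log^2(2d)\le n$, since the claim is otherwise trivial. Nazarov's inequality states that the distribution function of a centered Gaussian vector in $\mathbb R^p$ with unit variances is $(\sqrt{2\log p}+2)$-Lipschitz in the maximum norm (Chernozhukov et al., 2017). Applied to $(\xi,-\xi)$, it gives $L_F\le\sqrt{2\log(2d)}+2$.

Put $\lambda=\sqrt{2\log(4d/\alpha)}$, so that $\mathbb P[\|\xi\|>\lambda]\le\alpha/2$. Let $\mathcal G$ be the event that $\hat\mu\le1$, that $1/2\le\hat\sigma\le1$, and that at least $k$ calibration points have norm at most $\lambda$. Here $\mu^*_j=\sqrt{2/\pi}$ and $\sigma^*_j=\sqrt{1-2/\pi}$. The Bernstein and Hoeffding inequalities give

$$\mathbb P[\mathcal G^c]\le4de^{-cn}+e^{-c\alpha^2n}\le C_\alpha/n.$$

On $\mathcal G$ we have $K\le2\lambda+2$. Hence $\delta\le C_\alpha\log^{3/2}(2d)/n$, which is below $1/2$ once $n$ exceeds a constant depending only on $\alpha$. Now use (8).

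(c) Apply Lemma S1 with $\hat\mu_j=\mu_j(0)$ and $\hat\sigma_j=\sigma_j(0)$. The marginal distribution functions are continuous and strictly increasing on $(0,\infty)$. By DKW, with probability $1-O(1/n)$, the quantities $A$ and $B$, and for (R) also $D_{\nu-1}(A)$ and $D_\nu(A)$, lie within a factor of two of their positive population values. With the same order of probability, at least $k$ calibration points lie in a fixed bounded set, so $q$ is bounded.

The intervals $(A,B)$ and $(A+D_{\nu-1}(A),A+D_\nu(A))$ contain no calibration residual. By the gap bound, their lengths are $O(\log n/n)$ with probability $1-O(1/n)$. Each $D_a$ is 1-Lipschitz. By (12), or the corresponding formula for (Q), the functions $\mu_j$ and $\sigma_j$ therefore vary by $O(\log n/n)$ over $[0,\infty)$. So $\delta=O(\log n/n)$ on the intersection of these events, and (8) applies. ∎

**Proof of Proposition 5.** The law of large numbers, the Glivenko–Cantelli theorem and positivity of the density give $(\hat\mu,\hat\sigma,q)\to(\mu^*,\sigma^*,q^*)$. Theorem 3, Lemma S1 and (9) then prove the claims about $W^{\rm opt}$. If $q^*>0$, (10) gives $W^{\rm pi}\le W^{\rm tscp}\le W^{\rm gwc}\le W^{\rm pi}+O_P(1/n)$.

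Suppose $q^*<0$. By (11), when $x=q<0$, the function $g$ first decreases in $u$ and then increases to $-1/\sqrt N$. Its value at $z=0$ tends to $q^*$. So, with probability tending to one, its supremum over $z\ge0$ is $-1/\sqrt N$ in every coordinate.

On this event, at least $k$ worst-case scores are at most $-1/\sqrt N$. Letting $z\to\infty$ shows that none is smaller. Hence $Q^{\rm gwc}=-1/\sqrt N$, and by (6),

$$W^{\rm gwc}=\hat\mu-\hat\sigma/\sqrt{n-1}.$$

By the gap bound, $[W^{\rm gwc}_1,\hat\mu_1]$ contains a calibration residual with probability tending to one. TSCP then falls back to $W^{\rm gwc}$, which converges to $\mu^*$. ∎

**Proof of Theorem 6.** Here $r=\alpha N\ge2$ and $n\ge4r-1$. We describe the construction for $d=3$, with indices modulo three. For larger $d$, repeat the third coordinate before adding noise, and treat each copy as coordinate 3.

*Step 1: A configuration.* Let $e_1,e_2,e_3$ be the standard basis. Group $j$ consists of $r$ points at $e_j+e_{j+1}/2$. The other $N-3r$ points are at the origin. For a large $\Lambda$, each point $i$ and each coordinate $j$, define a replacement $y^{ij}$ and a *target group*:

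- If $i$ is not in group $j$, keep its $j$-th coordinate and set the other two to $-\Lambda$. The target is group $j$.
- If $i$ is in group $j$, set its coordinates $j,j+1,j+2$ to $1,0,-\Lambda$. The target is group $j+1$.

In both cases coordinate $j$ is unchanged, and $i$ is outside the target group.

*Step 2: The target group is rejected.* Make this replacement. Take a member $z$ of the target group as the test point and the other $n$ points as the calibration sample. We claim that every calibration point $x$ outside the target group satisfies

$$\kappa(z)>1+\kappa(x).\tag{13}$$

Consider a calibration column $l$ with $p$ ones, $p'$ halves and zeros elsewhere, where $1\le p,p'\le r$. Direct calculation gives

$$\kappa_l(1)=\varphi(p,p'):=\frac{(n-p-p'/2)^2}{n-p-3p'/4}\ge n-p-\frac{p'}4,\qquad\kappa_l(1/2)=\frac{(n-2p-p')^2}{n-p'}\le n-2p-p'.$$

Thus $\kappa_l(1)>1+\kappa_l(1/2)$ and $\kappa_l(1)>2$.

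The target group's own column has this form with $p=r-1$. In it, $z$ has entry one and $x$ has entry at most $1/2$. A column containing $-\Lambda$ has all entries at most one, and $\kappa_l(1)\to1$ as $\Lambda\to\infty$. This proves (13) in the first case.

In the second case, it remains to compare $\kappa_{j+1}(1)=\varphi(r-1,r-1)$ with $\kappa_j(1)=\varphi(r,r)$. We have

$$\varphi(p,p)=n-\frac{5p}4+\frac{p^2}{16(n-7p/4)}.$$

For $p\le r$, put $\rho=p/(n-7p/4)\le1$. The derivative in $p$ is $-5/4+(2\rho+7\rho^2/4)/16<-1$. Hence $\varphi(r-1,r-1)>1+\varphi(r,r)$, proving (13).

Only $r-1$ calibration points belong to the target group. By Lemma S2, $z\not\le W^{\rm gwc}$.

*Step 3: The laws.* The finitely many strict inequalities (13) survive translation and small perturbations. Add $\Lambda$ to all entries and fix a small $\epsilon>0$. Let $Z^i$ be point $i$ plus uniform noise on $[0,\epsilon]^d$. Let $\tilde Z^{ij}$ be $y^{ij}$ plus uniform noise on $[\epsilon,2\epsilon]^d$. All noises are independent, and $\tilde Z^{ij}_j\ge Z^i_j$.

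Let $P^0$ be the law of $Z^1,\dots,Z^N$ in uniformly random order. Define $P^{ij}$ likewise, with $\tilde Z^{ij}$ in place of $Z^i$. Let $W^{-i}$ be the rule applied to $(Z^l)_{l\ne i}$ in random order. By Step 2, the miscoverage under $P^{ij}$ is at least

$$r/N+\mathbb P[\tilde Z^{ij}\not\le W^{-i}]/N.$$

Since $r/N=\alpha$, validity forces $W^{-i}_j\ge\tilde Z^{ij}_j\ge Z^i_j$ almost surely. This holds for all $i,j$, so the coverage under $P^0$ is one. This proves (a).

For (b), suppose the rule is exact. Take laws $P_1,\dots,P_N$ with bounded, compactly supported densities. The coverage under i.i.d. sampling from $\sum_i\lambda_iP_i$ is a homogeneous polynomial of degree $N$ in $\lambda$, so it equals $(1-\alpha)(\sum_i\lambda_i)^N$. Comparing coefficients of $\lambda_1\cdots\lambda_N$ shows that the coverage is $1-\alpha$ for independent draws from $P_1,\dots,P_N$ in random order. This includes $P^0$ and all $P^{ij}$, contradicting Step 3. ∎

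**Proof of Theorem 7(a).** Clipping ensures $L_t\le L_{t+1}\le W^{\rm ex}\le U_{t+1}\le U_t$. For $z\le U_t$ with $z\not\le L_t$, the definitions give

$$z\le w_t(c)\iff S_t(z)\le c.\tag{14}$$

Put $\mathcal A_0=\mathbb R^d$ and $\mathcal A_{t+1}=\{z\in\mathcal A_t:c^-_{t+1}<S_t(z)<c^+_{t+1}\}$. Then $\mathcal A_t$ contains the active points. It is contained in $\{z\le U_t,\ z\not\le L_t\}$ and differs from that set only on finitely many axis-parallel hyperplanes.

Fix an index set $I$, and let $e$ be the list of calibration residuals outside $I$. On $\{I_t=I\}$, all earlier stages can be reconstructed from $e$. Indeed, their standardizations use only points outside $I$, and $c^-_{\tau+1}$ and $c^+_{\tau+1}$ are the $a_\tau$-th smallest and $(M_\tau-b_\tau)$-th largest scores indexed by $I_\tau\setminus(J_\tau\cup I)$. Moving the points indexed by $I$ anywhere within $\mathcal A_t$ leaves those stages unchanged. Hence, for some set $\mathcal B_I$,

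$$\{I_t=I\}=\{e\in\mathcal B_I\}\cap\bigcap_{i\in I}\{E^i\in\mathcal A_t(e)\}.\tag{15}$$

Condition on $I_t=I$ and $E^{n+1}\in\mathcal A_t$. By (15), this event is symmetric in the $M_t$ points indexed by $(I\setminus J_t)\cup\{n+1\}$, and $S_t$ does not depend on them. Their scores are therefore exchangeable. A tie would force some $E^i_j$ to equal one of finitely many functions of the other vectors, so ties have probability zero. The rank of the test score is thus uniform on $\{1,\dots,M_t\}$.

By (14), ranks up to $a_t$ imply coverage and ranks above $b_t$ imply miscoverage. The remaining ranks give $E^{n+1}\in\mathcal A_{t+1}$. So $\pi_t=\mathbb P[E^{n+1}\le W^{\rm ex}\mid E^{n+1}\in\mathcal A_t]$ satisfies

$$\pi_t=\frac{a_t+(b_t-a_t)\pi_{t+1}}{M_t}.$$

The targets $p_t$ satisfy the same recursion, and the final randomization gives $\pi_T=p_T$. Hence $\pi_0=p_0=1-\alpha$. ∎

**Proof of Theorem 7(b).** By Proposition 5, it suffices to show $\|W^{\rm ex}-W^{\rm pi}\|=O_P(sT/n)$. For large $n$, stage 0 is not final, and (7) gives

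$$\min\{a_t,\,M_t-b_t\}\ge M_t/12-1\ge m_t/32\qquad(1\le t<T).\tag{16}$$

Below, "with high probability" means with probability tending to one.

*Step 1: Probability contents.* By (15), given $I_t$ and the inactive points, the active points are i.i.d. from the residual law conditioned on $\mathcal A_t$. Given also the probes, the other active scores are i.i.d. and continuous. The two cuts therefore divide the probability of $\mathcal A_t$ in $\mathrm{Dirichlet}(a_t,b_t-a_t,M_t-b_t)$ proportions, independently of earlier stages. So the joint law of $(F(L_t),F(U_t))_{t\le T}$ is the same as for $d=1$ and uniform residuals.

In that case, $L_t$ and $U_t$ are order statistics for $t\ge1$, and their ranks are independent of the ordered values. The rank gap from $L_t$ to $L_{t+1}$ is at least $a_t$. The gap from $U_{t+1}$ to $U_t$ is at least $M_t-b_t$. The gap from $L_t$ to $U_t$ is at most $m_t+1+sT$.

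A uniform spacing over $\ell$ ranks has mean $\ell/N$. By the Chernoff bound, it is below $\ell/(2n)$ with probability at most $e^{-\ell/6}$. By (16), with probability at least $1-2Te^{-s/64}\to1$,

$$\min\{F(L_{t+1})-F(L_t),\ F(U_t)-F(U_{t+1})\}\ge\frac{m_t}{64n}\qquad(1\le t<T).\tag{17}$$

Also

$$\mathbb E[F(U_t)-F(L_t)]\le(m_t+1+sT)/N.\tag{18}$$

Put $k_0=\sum_{t<T}a_t$. In the uniform case, the rank of $W^{\rm ex}$ lies in $[k_0,k_0+sT+1]$, and its mean is $(1-\alpha)N$ by part (a). This gives the deterministic bound

$$k_0\le k\le k_0+sT+1.\tag{19}$$

*Step 2: Accuracy of the standardization.* Put $\eta_t=\|\mu^t-\hat\mu\|+\|\sigma^t-\hat\sigma\|$. Since $s\to\infty$, the law of large numbers gives $\eta_0=o_P(1)$. By Step 1, $F(L_1)$ and $F(U_1)$ tend to $1-\alpha-\gamma$ and $1-\alpha+\gamma$, both in $(0,1)$. So, with high probability, $|c_1^\pm|\le C$ and $[L_1,U_1]$ lies in a fixed compact subset of $(0,\infty)^d$.

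Let $\Delta_t$ be the largest uniform distance, over coordinates, between the marginal empirical distribution functions of $J_t$ and $I_t$. Conditional DKW bounds give

$$\mathbb P\big[\max_t\Delta_t>2\epsilon\big]\le4dTe^{-2s\epsilon^2}\to0.$$

The weighted distribution at stage $t$ differs from the full empirical distribution by $m_t/n$ times the difference of these two distributions. For $t\ge1$, both are supported in $[0,U_1]$. The first two moments therefore differ by at most $Cm_t\Delta_t/n$. Since $\hat\sigma\to\sigma^*>0$,

$$\max_{t<T}\ n\eta_t/m_t=o_P(1).\tag{20}$$

In particular, with high probability all $\sigma^t_j$ and $\hat\sigma_j$ lie between constants $0<\underline\sigma<\overline\sigma$.

*Step 3: Clipping is inactive.* We show by induction that, with high probability, for all $1\le t\le T$,

$$L_t=\mu^{t-1}+c_t^-\sigma^{t-1},\qquad U_t=\mu^{t-1}+c_t^+\sigma^{t-1},\qquad[c_t^-,c_t^+]\subseteq[c_1^-,c_1^+].\tag{21}$$

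This holds for $t=1$. Suppose it holds at $t<T$. Let $\zeta_t$ be the largest distance between $\mu^t+c\sigma^t$ and $\mu^{t-1}+c\sigma^{t-1}$ over $c\in[c_1^-,c_1^+]$. By (7) and (20), $\max_tn\zeta_t/m_t=o_P(1)$.

Put $c'=c_t^-+\zeta_t/\underline\sigma$. Then

$$L_t\le\mu^t+c'\sigma^t\le L_t+(1+\overline\sigma/\underline\sigma)\zeta_t.$$

So $F(w_t(c'))-F(L_t)\le C\zeta_t<m_t/(64n)$, where the last inequality holds for all $t$ simultaneously with high probability. By (17), $c^-_{t+1}>c'$. The same argument gives $c^+_{t+1}<c_t^+-\zeta_t/\underline\sigma$. Both new cuts therefore lie in the range where $L_t\le\mu^t+c\sigma^t\le U_t$. This proves (21) at $t+1$.

*Step 4: Comparison with the plug-in rectangle.* Let $t$ be the last stage with $m_t>32(s+1)T$. For large $n$, (7) and the stopping rule give $t\ge1$ and $m_{t-1},m_t=O(sT)$.

A calibration point below $L_t$ was discarded at a lower cut, used as a probe, or attained an upper cut. By (16) and (19), the number of such points is at most

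$$k_0-a_t+(s+1)T<k.$$

Since $\sum_{\tau\ge t}a_\tau\le a_t+m_{t+1}=b_t-1$, the number of points below $U_t$ is at least

$$\sum_{\tau<t}a_\tau+m_t\ge k_0+M_t-b_t\ge k.$$

Now $q$ is the smallest $c$ for which at least $k$ points lie below $\hat\mu+c\hat\sigma$. Hence (21) gives $c_t^--C\eta_{t-1}\le q\le c_t^++C\eta_{t-1}$. As $L_t\le W^{\rm ex}\le U_t$,

$$\|W^{\rm ex}-W^{\rm pi}\|\le C(c_t^+-c_t^-+\eta_{t-1}).$$

The density is bounded below by a constant on the slab $(L_{t,1},U_{t,1}]\times\prod_{j\ge2}[L_{t,j}/2,L_{t,j}]$, whose cross-section has volume bounded away from zero. Thus $c_t^+-c_t^-\le C\,(F(U_t)-F(L_t))$. By (18) and (20), $\|W^{\rm ex}-W^{\rm pi}\|=O_P(sT/n)=O_P(\log^2n/n)$. ∎
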